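# k-Center problems with minimum coverage and bounded costs: the exact budget for a radius factor below 3

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study metric k-center problems in which centers have costs and must each cover at least q vertices. Let γ be the ratio of the largest cost to the smallest. We show that, unless P = NP, no polynomial-time algorithm approximates the radius within a factor below 3 while spending at most λ times the budget, for any fixed q, γ and λ < 1 + ln γ. We also give an algorithm that achieves twice the optimal radius with 1 + ln γ times the budget, so the bound is exact. In particular, the classical k-center problem with costs is NP-hard to approximate below 3 even if every cost is 1 or 1 + ε, for any fixed ε > 0. The earlier hardness proof used costs larger than the whole budget. When centers also have weights, of fixed ratio β, the threshold is still 1 + ln γ for radius factors in [2β, 3), and no constant multiple of the budget suffices below min(2β, 3).

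*Keywords:* Hardness of approximation; Bicriteria approximation; k-center problem; Minimum coverage

## 1. Introduction

In the k-center problem with costs, also called the knapsack center problem, we are given a finite set V with a metric d, a positive cost c(v) for each vertex, and a budget k. The objective is

$$\min_{U\subseteq V,\ c(U)\le k}\ \max_{u\in V}\ \min_{v\in U} d(u,v).$$

With unit costs, a factor of 2 is achievable [10] and is best possible unless P = NP [12]. For arbitrary costs, Hochbaum and Shmoys [11] obtained a factor of 3, and Chuzhoy et al. [3] proved a matching lower bound. Their reduction forbids certain vertices from being centers by pricing them above the budget. Thejaswi [17] recently carried this bound over to fair k-center. Chen et al. [2] obtained a factor of 3 for several budgets, at the price of a small violation. Harris et al. [9] kept the factor of 3 while reducing the expected distance of most vertices.

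Lim, Rodrigues, Wang and Xu [13] added a minimum coverage requirement and center weights. If v has weight w(v) > 0, we say that v *covers* u *within* ρ when d(u,v)w(v) ≤ ρ. In their *q-all-coverage k-center problem*, the *radius* of a center set U is the least ρ such that

1. every vertex is covered within ρ by some center, and
2. every center covers at least q vertices of V within ρ.

In their *q-coverage k-center problem*, the q vertices must belong to V − U. Both problems ask for a set of cost at most k with minimum radius. For q = 0 and unit weights, both are the classical problem.

For the two problems with costs, Lim et al. gave factors of 3 and 4, respectively. With weights and costs they gave 2β + 1 and 3β + 1, where β is the ratio of the largest weight to the smallest. Their lower bound was 2 in all these cases.

Their parameter β suggests a companion, the ratio γ of the largest cost to the smallest. Nearly equal weights are harmless, since ignoring them gives a factor of 2β. It is natural to ask whether nearly equal costs are harmless too. Ignoring costs gives a factor of 2, but may spend γ times the budget. We know of no earlier lower bound above 2 for bounded γ, and of no result on how much of this overspending is necessary. We answer both questions here.

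Throughout, OPT is the minimum radius of a set of cost at most k. For α, λ ≥ 1, an *(α, λ)-approximation algorithm* runs in polynomial time and, on every feasible instance, returns a set of radius at most α·OPT and cost at most λk. We scale so that weights lie in [1, β] and costs lie in [1, γ]. All fixed parameters are rational.

In a graph, N[v] consists of v and its neighbors, and N[U] is the union of N[v] over v ∈ U. A set U is *dominating* if N[U] contains every vertex. Two vertices are *within two hops* if a path of at most two edges joins them, that is, if their sets N[·] intersect.

Section 2 summarizes the results. Section 3 constructs the hard instances. Sections 4 and 5 give the lower bounds and algorithms for the two problems, and Section 6 concludes. Two lemmas used in Section 3 are proved in the appendices.

## 2. Main results

Table 1 gives, for every fixed α < 3, the least λ for which an (α, λ)-approximation algorithm exists. It assumes P ≠ NP and general metrics. It holds for both problems and for all fixed q ≥ 0, β and γ.

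**Table 1.** Least budget factor λ for a radius factor α

| | Basic | Weights | Costs | Weights + costs |
|---|---|---|---|---|
| α < 2 | ∞ᵃ | ∞ᵃ | ∞ᵃ | ∞ᵃ |
| 2 ≤ α < min(2β, 3) | – | ∞ | – | ∞ |
| 2β ≤ α < 3 | 1ᵃ | 1ᵃ | **1 + ln γ** | **1 + ln γ** |

ᵃ Follows from earlier work. The entry ∞ means that no constant suffices. Without weights β = 1, so the middle range is empty.

The main result is the lower bound of 1 + ln γ, which is new even for the classical problem. Taking λ = 1 shows that the best approximation factor for the classical and q-all-coverage problems with costs is 2 at γ = 1 and is 3 for every γ > 1. Thus the factor 3 of [11,13] cannot be improved even when all costs agree to within one percent.

The value 1 + ln γ is the minimum of $t+\gamma e^{-t}$. In our hard instances, a solution of radius below 3 that opens tk cheap centers must also open about $e^{-t}k$ expensive ones. A similar balance appears in the facility location bound of Guha and Khuller [8].

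The difficulty specific to k-center is that the candidate centers must themselves be covered. Reserving part of the budget for this purpose would weaken the bound. We therefore construct a product of two instances in which the same k centers cover both the cheap and the expensive vertices.

## 3. A gap problem for dominating sets

The first factor of the product is a symmetric form of Feige's maximum coverage instances [6]. Every element serves both as a set and as a point to be covered. In the satisfiable case, the elements split into disjoint perfect covers. To obtain these covers we use the symmetry of 3-coloring, as Feige et al. [7] did for the domatic number.

**Lemma 1.** *For every δ ∈ (0,1), there are an integer m ≥ 1/δ and a polynomial-time algorithm with the following property. It maps a 3SAT formula φ to a nonempty set Y with a symmetric relation ∼ (y ∼ y is allowed), in which every element has exactly m neighbors, such that:*

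1. *If φ is satisfiable, there is a coloring ψ: Y → {1,…,m} in which every element has a neighbor of every color, and each color is used |Y|/m times.*
2. *If φ is unsatisfiable, then for every T ⊆ Y, at least $(e^{-m|T|/|Y|}-\delta)|Y|$ elements have no neighbor in T.*

**Proof.** See Appendix A.

The second factor is a hypergraph with m almost disjoint vertex covers. Hardness of this kind is due to Bansal and Khot [1] under the Unique Games Conjecture, and to Sachdeva and Saket [16] without it. We claim no novelty for it, but include a proof of the exact form we need.

**Lemma 2.** *For every integer m ≥ 2 and ε ∈ (0,1), a polynomial-time algorithm maps a 3SAT formula φ to a hypergraph (Z, 𝓔), whose edges are nonempty and have at most m + 1 vertices, such that:*

1. *If φ is satisfiable, there is a map χ: Z → {1,…,m,∗} that assigns ∗ to at most ε|Z| vertices, and under which every edge contains ∗ or contains all m colors.*
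2. *If φ is unsatisfiable, every set of at least ε|Z| vertices contains an edge.*

**Proof.** See Appendix B.

We now combine the two. The centers will be the pairs on which the two colorings agree, with ∗ agreeing with every color.

**Theorem 1.** *For every δ ∈ (0,1), a polynomial-time algorithm maps a 3SAT formula φ to a positive integer k and a graph G, whose vertices are partitioned into a set A and an independent set B, such that:*

1. *If φ is satisfiable, G has a dominating set D ⊆ A with |D| ≤ k.*
2. *If φ is unsatisfiable and every vertex of B is within two hops of a set U, then t = |U ∩ A|/k and s = |U ∩ B|/k satisfy*

$$s\ \ge\ e^{-t}-\delta(1+t+s).\tag{1}$$

**Proof.** Let η = δ/3. Apply Lemma 1 to φ with parameter η, obtaining m and Y. Apply Lemma 2 to the same formula with this m and ε = η/m. Put

$$A=Z\times Y,\qquad B=\mathcal E\times Y,\qquad K=|A|/m,\qquad k=\lfloor(1+\eta)K\rfloor .$$

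Since |Y| ≥ m ≥ 3, we have 1 ≤ k ≤ |A|. The graph G has two kinds of edges:

- (z,y) ∈ A is joined to (z,y′) ∈ A when y ∼ y′ and y ≠ y′;
- (E,y) ∈ B is joined to (z,y) ∈ A when z ∈ E.

Suppose φ is satisfiable, and let

$$D=\{(z,y)\in A:\ \chi(z)=\ast\ \text{ or }\ \chi(z)=\psi(y)\}.$$

Then |D| ≤ ε|A| + |A|/m = (1 + η)K, so |D| ≤ k.

Consider (z,y) ∈ A. If χ(z) = ∗, it belongs to D. Otherwise y has a neighbor y′ of color χ(z), and (z,y′) ∈ D is equal or adjacent to (z,y). Next consider (E,y) ∈ B. The edge E contains a vertex z with χ(z) ∈ {∗, ψ(y)}, and (z,y) ∈ D is adjacent to (E,y). Hence D is dominating.

Suppose now that φ is unsatisfiable and U is as in part 2. We estimate the size of W = A − N[U] in two ways.

Fix y ∈ Y. If {z : (z,y) ∈ W} contained an edge E, then no neighbor of (E,y) would lie in N[U]. As E is nonempty, (E,y) would be more than two hops from U, which is excluded. By Lemma 2, each of these sets therefore has fewer than ε|Z| elements. Hence |W|/|A| < ε ≤ η.

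For the other estimate, let $T_z=\{y:(z,y)\in U\}$. The average of $m|T_z|/|Y|$ over z ∈ Z is tk/K ≤ (1 + η)t. By Lemma 1 and convexity, there are at least $(e^{-(1+\eta)t}-\eta)|A|$ pairs (z,y) for which y has no neighbor in $T_z$. Such a pair is in W unless it belongs to U or is adjacent to U ∩ B. These exceptions number at most tk + (m + 1)sk. Using |A| = mK and 1/m ≤ η, we get

$$\frac{|W|}{|A|}\ \ge\ e^{-(1+\eta)t}-\eta-\eta(1+\eta)t-(1+\eta)^2s\ \ge\ e^{-t}-\eta-3\eta t-(1+3\eta)s .$$

The last step uses $e^{-(1+\eta)t}\ge e^{-t}-\eta t$. Comparing the two estimates gives (1). □

To turn a graph G into a k-center instance, we form a graph G⁺ as follows. Replace each vertex by a clique of q + 1 copies, and join two cliques completely when the original vertices are adjacent. Let d be the shortest-path distance in G⁺, truncated at 3. This is a metric whose nonzero values lie in {1,2,3}. We use two immediate facts.

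- **(F1)** If D dominates G, then one copy of each vertex of D gives a dominating set of G⁺. Each of its members has q neighbors outside the set.
- **(F2)** If two vertices of G⁺ are at distance less than 3, their originals are within two hops in G.

## 4. q-All-coverage k-center problems

We begin with costs alone.

**Theorem 2.** *Fix q ≥ 0, γ > 1, α < 3 and λ < 1 + ln γ. Unless P = NP, there is no (α, λ)-approximation algorithm for the q-all-coverage k-center problem with costs. This holds even with unit weights, costs in {1, γ}, and nonzero distances in {1,2,3}.*

**Proof.** Choose δ ∈ (0,1) with γδ(1 + λ) < 1 + ln γ − λ, and apply Theorem 1. In G⁺, give cost 1 to the copies of vertices of A and cost γ to the others. The budget is k.

If φ is satisfiable, then OPT ≤ 1 by (F1). The algorithm must then return a set of radius at most α and cost at most λk.

Suppose that such a set exists when φ is unsatisfiable, and let U be the set of its originals. By (F2), inequality (1) applies to U. Since t + s ≤ t + γs ≤ λ, we obtain

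$$\lambda\ \ge\ t+\gamma s\ \ge\ t+\gamma e^{-t}-\gamma\delta(1+\lambda)\ \ge\ 1+\ln\gamma-\gamma\delta(1+\lambda)\ >\ \lambda ,$$

a contradiction. We can therefore decide 3SAT by running the algorithm for its polynomial time bound and checking its output. □

Algorithm 1 attains this bound with α = 2. Following the threshold method [11], let $G_\rho$ join distinct vertices at distance at most ρ. Let Q be the set of vertices v with |N[v]| ≥ q in $G_\rho$. Writing $x(S)=\sum_{v\in S}x_v$, consider the linear system

$$x\ge0,\qquad x_v=0\ \ (v\notin Q),\qquad x(N[u])\ge1\ \ (u\in V),\qquad \sum_v c(v)x_v\le k.\tag{2}$$

The algorithm is greedy, but it measures progress by the amount of the fractional solution that has been dominated. For the current center set T, define the *gain* of v as

$$g(v)=x\bigl(N[v]-N[T]\bigr).$$

---

**Algorithm 1** Cost q-all-coverage k-center

1. Find the smallest ρ ∈ {d(u,v) : u,v ∈ V} for which (2) is feasible, and a solution x. Work in $G_\rho$ and set T = ∅.
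2. While some v ∈ Q has g(v)/c(v) ≥ 1/γ, add to T a vertex of Q that maximizes g(v)/c(v).
3. While some v ∈ V has N[v] ∩ N[T] = ∅, add such a vertex to T.
4. Return T.

---

**Theorem 3.** *Algorithm 1 is a (2, 1 + ln γ)-approximation algorithm for the q-all-coverage k-center problem with costs and unit weights.*

**Proof.** The indicator vector of an optimal solution satisfies (2) at the threshold OPT, so ρ ≤ OPT. Every iteration adds a new vertex, so the running time is polynomial.

After Step 3, every vertex is within two hops of T. Moreover, by (2), every vertex v has some o ∈ N[v] ∩ Q. The set N[o] has at least q vertices, all within two hops of v. Thus the radius is at most 2ρ.

To bound the cost, let M = x(V − N[T]). Initially M = x(V) ≤ k, since costs are at least 1. Adding v lowers M by g(v). At all times,

$$\sum_{v\in Q}x_v\,g(v)=\sum_{u\notin N[T]}x_u\,x(N[u])\ \ge\ M .$$

Since $\sum_v c(v)x_v\le k$, some v ∈ Q has g(v)/c(v) ≥ M/k. Hence every vertex added in Step 2 satisfies

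$$g(v)/c(v)\ \ge\ \max(M/k,\ 1/\gamma).\tag{3}$$

When Step 2 ends, we must have M/k < 1/γ. A vertex added in Step 3 has g(v) = x(N[v]) ≥ 1 and c(v) ≤ γ, so it also satisfies (3).

An iteration that lowers M to M′ therefore costs at most (M − M′) min(k/M, γ). Since min(k/y, γ) is non-increasing in y, summing over the iterations gives

$$c(T)\ \le\ \int_0^k\min(k/y,\ \gamma)\,dy\ =\ (1+\ln\gamma)k.\qquad\square$$

### 4.1. Any q with weights and costs

With weights, the same construction shows that extra budget cannot bring the radius factor below min(2β, 3).

**Theorem 4.** *Fix q ≥ 0, β ≥ 1, α < min(2β, 3) and any λ. Unless P = NP, there is no (α, λ)-approximation algorithm for the weighted q-all-coverage k-center problem, even with unit costs and weights in {1, β}.*

**Proof.** Apply Theorem 1 with $\delta<e^{-\lambda}/(1+\lambda)$. Replace each b ∈ B by ⌊λk⌋ + 1 pairwise nonadjacent replicas, each with the same neighbors as b, and then form G⁺. Vertices arising from A get weight 1, and the others get weight β. If φ is satisfiable, then OPT ≤ 1 by (F1).

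Suppose φ is unsatisfiable and some set of at most λk centers has radius at most α. Each b ∈ B has a replica whose clique contains no center. Let u be a vertex of that clique. Since B is independent, every center arising from B has weighted distance at least 2β > α from u. Hence u is covered by a center arising from A, at distance less than 3.

The originals of the centers arising from A therefore form a set U ⊆ A within two hops of every vertex of B. Now (1), with s = 0 and t ≤ λ, gives $e^{-\lambda}\le\delta(1+\lambda)$, a contradiction. As in Theorem 2, the algorithm would decide 3SAT. □

For the remaining range of α, it is enough to ignore the weights.

**Theorem 5.** *Algorithm 1, run without the weights, is a (2β, 1 + ln γ)-approximation algorithm for the q-all-coverage k-center problem with weights and costs. Unless P = NP, its budget factor cannot be lowered for any fixed q, γ > 1 and radius factor below 3.*

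**Proof.** The weighted radius of any set lies between its unweighted radius and β times that value. The first claim thus follows from Theorem 3. The second is Theorem 2. □

## 5. q-Coverage k-center problems

In this variant, centers do not count toward the minimum coverage. The lower bounds carry over directly.

**Theorem 6.** *Theorems 2 and 4 also hold for the q-coverage k-center problem.*

**Proof.** By (F1), each center in the solution for a satisfiable formula has q neighbors that are not centers. The arguments for unsatisfiable formulas use only the requirement that every vertex be covered. □

The algorithm needs more care, because Step 2 may open adjacent centers and so reduce their coverage. Removing redundant centers repairs this.

---

**Algorithm 2** Weighted and cost q-coverage k-center

1. Ignore the weights and run Algorithm 1 with Q = {v : |N[v]| ≥ q + 1}, obtaining ρ and T.
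2. By deleting vertices one at a time, find an inclusion-minimal U ⊆ T such that every vertex is within two hops of U in $G_\rho$.
3. Return U.

---

**Theorem 7.** *Algorithm 2 is a (2β, 1 + ln γ)-approximation algorithm for the q-coverage k-center problem with weights and costs.*

**Proof.** As in Theorem 5, we may assume unit weights. Every optimal center has at least q neighbors at the threshold OPT, so again ρ ≤ OPT. The cost analysis of Theorem 3 is unchanged. It remains to find q vertices of V − U within two hops of each v ∈ U.

Suppose v was added in Step 3 of Algorithm 1. Then N[v] is disjoint from N[v′] for every other v′ ∈ T, whether v′ was added earlier or later. So no other center is within two hops of v. Choose o ∈ N[v] ∩ Q. The set N[o] − {v} provides the required vertices.

Suppose instead that v was added in Step 2, so that v has at least q neighbors. Let v′ be a neighbor that is a center. By minimality, there is a vertex p whose only center within two hops is v′. Since p is more than two hops from v, it is exactly two hops from v′. Let y be the middle vertex of a path from v′ to p.

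Every center in N[y] is within two hops of p, so v′ is the only center in N[y]. It follows that y is not a center, that y ∉ N[v], and that different choices of v′ give different vertices y. Also, y is within two hops of v. Replacing each center v′ among the neighbors of v by its vertex y gives at least q distinct non-centers within two hops of v. □

## 6. Conclusion

Assuming P ≠ NP, we determined the budget needed for every radius factor below 3 in both minimum coverage k-center problems, for all fixed weight and cost ratios. A small spread in the weights changes the achievable factor only slightly, whereas any fixed spread in the costs raises the lower bound from 2 to 3. Our reductions need γ to be a constant. It remains to determine the threshold when γ grows with the size of the instance, and to decide whether the lower bound of 3 persists when γ − 1 is inverse polynomial.

## Appendix A. Proof of Lemma 1

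**A labeling problem.** Feige et al. [7, Proposition 15] give a constant ε₀ > 0 and a polynomial-time reduction from 3SAT to 5-regular graphs J with the following property. If φ is satisfiable, J is 3-colorable. Otherwise, every 3-coloring leaves at least an ε₀ fraction of the edges monochromatic.

For a constant ℓ, let L be the set of ℓ-tuples of edges of J, and R the set of ℓ-tuples of vertices. Call v ∈ L and r ∈ R *adjacent* if, in every position, the vertex of r is an end of the edge of v.

- Each v ∈ L has $2^\ell$ neighbors r, which we number by $\iota_v(r)\in\mathbb Z_{2^\ell}$.
- Each r ∈ R has $\Delta=5^\ell$ neighbors, which we list as $v_r(j)$ for $j\in\mathbb Z_\Delta$.

A label for r is an element of $\Sigma=\{1,2,3\}^\ell$. A label for v gives, in each position, two different colors to the two ends of the edge. The set $\Sigma_v$ of these labels has size $n=6^\ell$. For adjacent v and r, restriction defines a $2^\ell$-to-one map $\pi_{vr}:\Sigma_v\to\Sigma$. A labeling *satisfies* the pair (v,r) if this map sends the label of v to the label of r.

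Two standard facts hold; see also [4, Section 2].

- If φ is unsatisfiable, every labeling satisfies at most a fraction $\sigma=2^{-c_0\ell}$ of the adjacent pairs, for an absolute constant c₀ > 0. This is Raz's parallel repetition theorem [15], applied to the game for ℓ = 1, whose value is at most 1 − ε₀/2.
- If φ is satisfiable, there are n labelings that satisfy all pairs and together use each label of each v ∈ L exactly once. They arise from a proper coloring of J by permuting the three colors separately in each position.

Put h = 6/δ³. Fix ℓ so large that 1/Δ ≤ δ²/3 and h²σ ≤ δ²/3. In particular, n ≥ 1/δ.

**A family of partitions.** Each v ∈ L shares a neighbor with fewer than $C=10^\ell$ other members of L. So we can greedily find κ: L → {1,…,C} that is injective on the neighborhood of each r. Let

$$X=\{(v,i,a):\ v\in L,\ i\in\mathbb Z_{2^\ell},\ a\in\Sigma_v\}.$$

For $o\in(\mathbb Z_{2^\ell})^C$, r ∈ R and $f:\Sigma\to\mathbb Z_\Delta$, define the *block*

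$$P(o,r,f)=\bigl\{(v,\ \iota_v(r)+o_{\kappa(v)},\ a):\ v\text{ adjacent to }r,\ a\in\Sigma_v,\ v=v_r(f(\pi_{vr}(a)))\bigr\}.$$

Each b ∈ Σ contributes the $2^\ell$ labels of $v_r(f(b))$ that project to b. Thus every block has n elements.

For fixed (o,f), the blocks P(o,r,f + j), with r ∈ R and $j\in\mathbb Z_\Delta$, partition X. Indeed, given (v,i,a), the index i determines r, and then v and a determine j. Let n′ be the number of pairs (o,f), which is a constant. Let 𝒫 consist of the blocks of these n′ partitions, with blocks from different partitions regarded as different members. A uniform member of 𝒫 is distributed as P(o,r,f) for independent uniform o, r and f.

If φ is satisfiable, give (v,i,a) the index of the unique labeling, among the n above, that assigns a to v. Every block then contains every index. To see this, take any of the labelings and let b be its label at r. Its label at $v_r(f(b))$ projects to b, and so appears in P(o,r,f).

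**Claim A.** *If φ is unsatisfiable, S ⊆ X and τ = n|S|/|X|, then a uniform member of 𝒫 is disjoint from S with probability at least $e^{-\tau}-\delta$.*

**Proof.** We may assume τ ≤ 1/δ, since otherwise the bound is negative. The lists $S_{v,i}=\{a:(v,i,a)\in S\}$ have average size τ.

Fix o and r. For $j\in\mathbb Z_\Delta$, take $v=v_r(j)$ and $i=\iota_v(r)+o_{\kappa(v)}$, and write $S_j=S_{v,i}$ and $\Lambda_j=\pi_{vr}(S_j)$. For b ∈ Σ, let $p_b$ be the fraction of indices j with $b\in\Lambda_j$. Put $\mu=\sum_b p_b$ and $\hat p=\max_b p_b$.

The block P(o,r,f) misses S exactly when $b\notin\Lambda_{f(b)}$ for every b. Since $(1-p)e^p\ge1-p^2$ on [0,1], the probability of this over f is

$$\prod_b(1-p_b)\ \ge\ e^{-\mu}\prod_b(1-p_b^2)\ \ge\ e^{-\mu}(1-\mu\hat p)\ \ge\ e^{-\mu}-\hat p .$$

Now let o, r, j and j′ be independent and uniform. The pair (v,i) defining $S_j$ is uniform, so $\mathbb E\mu=\mathbb E|\Lambda_j|\le\tau$. By convexity, $\mathbb E e^{-\mu}\ge e^{-\tau}$. It remains to prove that $\mathbb E\hat p\le\delta$.

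Let θ be the probability that j ≠ j′, that $|S_j|,|S_{j'}|\le h$, and that $\Lambda_j\cap\Lambda_{j'}\ne\emptyset$. By Markov's inequality,

$$(\mathbb E\hat p)^2\ \le\ \mathbb E\hat p^{\,2}\ \le\ \Pr[\Lambda_j\cap\Lambda_{j'}\neq\emptyset]\ \le\ \frac1\Delta+\frac{2\tau}{h}+\theta .$$

To bound θ, construct a random labeling with independent choices. Each v picks a uniform i and then a uniform label from $S_{v,i}$. Each r picks a uniform neighbor v′ and a uniform i′, and takes the projection of a uniform label from $S_{v',i'}$. An arbitrary label is used when a list is empty.

For j ≠ j′, the two indices i defining $S_j$ and $S_{j'}$ are independent and uniform, by the choice of κ. They therefore have the same distribution as in this labeling. Hence a random adjacent pair is satisfied with probability at least θ/h², which gives θ ≤ h²σ. Each of the three terms above is now at most δ²/3. □

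**The symmetric relation.** Let Y = X × 𝒫, and define

$$(x,P)\sim(x',P')\quad\Longleftrightarrow\quad x'\in P\ \text{ and }\ x\in P'.$$

This relation is symmetric, and every element has exactly m = nn′ ≥ 1/δ neighbors. Since ℓ is constant, the construction takes polynomial time.

If φ is satisfiable, color (x,P) by the pair consisting of the index of x and the partition to which P belongs. Each block contains every index once, and each x lies in one block of every partition. So every element has exactly one neighbor of each of the m colors. Double counting shows that each color is used |Y|/m times.

If φ is unsatisfiable, let T ⊆ Y. For x ∈ X, put

$$S^x=\{x':\ (x',P')\in T\text{ for some }P'\ni x\}.$$

Then (x,P) has no neighbor in T exactly when P misses $S^x$. Each member of T contributes to n of these sets, so $\sum_x|S^x|\le n|T|$. Since |Y| = n′|X|²/n, the average of $n|S^x|/|X|$ over x is at most

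$$n^2|T|/|X|^2=m|T|/|Y|.$$

Claim A and convexity now give part 2 of the lemma. □

## Appendix B. Proof of Lemma 2

We follow the reduction of Dinur, Guruswami, Khot and Regev [5], with a larger alphabet. We use their multilayered PCP [5, Definition 3.2 and Theorem 3.3], which is as follows.

For all constants l ≥ 2 and σ > 0, a polynomial-time algorithm maps φ to sets of variables X₁,…,X_l, called layers, with label sets R₁,…,R_l of constant size. For each i < j it also gives a nonempty family $\Phi_{ij}$ of constraints $\pi_{xy}:R_i\to R_j$, where $x\in X_i$ and $y\in X_j$. A constraint is satisfied if it maps the label of x to the label of y. These have three properties.

- If φ is satisfiable, some labeling satisfies all the constraints.
- If φ is unsatisfiable, no labeling satisfies more than a σ fraction of any $\Phi_{ij}$.
- For any ζ > 0, choose ⌈2/ζ⌉ layers and a subset of relative size at least ζ in each. Then, for two of these layers i < j, at least a ζ²/4 fraction of $\Phi_{ij}$ joins the chosen subsets.

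Decreasing ε only strengthens the lemma, so assume that 1/ε is an integer and is at least m. Let Ω = {1,…,m,∗}. Let μ give probability ε to ∗ and (1 − ε)/m to each color. We also write μ for its product measures.

Call an m-tuple over Ω *good* if it contains ∗ or contains all the colors. For strings $f_1,\dots,f_m\in\Omega^R$, call a coordinate a ∈ R *bad* if $(f_1(a),\dots,f_m(a))$ is not good. Put

$$h=\lceil 8m\varepsilon^{-2}\ln(2/\varepsilon)\rceil,\qquad h'=\varepsilon^{-h}\ln(2/\varepsilon).$$

The next claim takes the place of the intersecting-family lemma in [5]. Its proof uses Marton's coupling method [14].

**Claim B.** *For every finite set R, every $F\subseteq\Omega^R$ with μ(F) ≥ ε/2 contains m strings, not necessarily distinct, with at most h bad coordinates.*

**Proof.** Call a distribution on Ω *close* if its total variation distance from μ is at most ε/4. We first show that any close distributions p₁,…,p_m have a coupling supported on good tuples.

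Let ξ = ε + mε/4, which is less than 1. Each $p_i$ gives every color probability at least (1 − ξ)/m. So $p_i$ is a mixture of the uniform distribution on the colors, with weight 1 − ξ, and a distribution $p_i'$, with weight ξ. Moreover,

$$p_i'(\ast)\ \ge\ \frac{3\varepsilon}{4\xi}=\frac{3}{m+4}\ \ge\ \frac1m .$$

Thus $p_i'$ is in turn a mixture of the point mass at ∗, with weight 1/m, and some distribution $p_i''$.

With probability 1 − ξ, output a uniform permutation of the colors. Otherwise, put ∗ in a uniformly chosen position and fill every other position i from $p_i''$. The tuple is always good, and its marginals are p₁,…,p_m.

Now let ν be μ conditioned on F. Generate m strings together, one coordinate at a time. The next symbol of each string is drawn from its conditional distribution under ν, given that string's own prefix. If all m conditional distributions are close, use the coupling above. Otherwise draw the symbols independently. Each string has distribution ν, and so belongs to F.

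The relative entropy of ν with respect to μ is ln(1/μ(F)) ≤ ln(2/ε). By the chain rule, it equals the expected sum of the relative entropies of the conditional distributions along one string. By Pinsker's inequality, each conditional distribution that is not close contributes at least ε²/8. So each string meets at most $8\varepsilon^{-2}\ln(2/\varepsilon)$ such distributions in expectation. A coordinate can be bad only if one of the m strings meets such a distribution there. The expected number of bad coordinates is therefore at most h. □

**The hypergraph.** Take l = 32/ε² and σ < ε²/(64h²h′). For each $x\in X_i$ and $f\in\Omega^{R_i}$, create a vertex (x,f) of mass $\mu(f)/(l|X_i|)$. The total mass is 1. For each constraint $\pi_{xy}$, include the edge

$$\{(x,f_1),\dots,(x,f_m),(y,g)\}$$

whenever $g(\pi_{xy}(a))=\ast$ for every bad coordinate a of f₁,…,f_m. The strings need not be distinct. We first prove the lemma with mass in place of relative size.

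Suppose a labeling $(a_x)$ satisfies all the constraints, and set $\chi(x,f)=f(a_x)$. The vertices assigned ∗ have mass ε. Consider an edge as above. If $a_x$ is not bad, the vertices $(x,f_1),\dots,(x,f_m)$ include ∗ or all the colors. If $a_x$ is bad, then $\chi(y,g)=g(\pi_{xy}(a_x))=\ast$. This proves part 1.

For part 2, suppose a set W of mass at least ε contains no edge. Let $F_x=\{f:(x,f)\in W\}$, and call x *heavy* if $\mu(F_x)\ge\varepsilon/2$. Averaged over the layers, the fraction of heavy variables is at least ε/2. Hence at least εl/4 = 8/ε layers have a heavy fraction of at least ε/4. By the third property, there are i < j such that at least an ε²/64 fraction of $\Phi_{ij}$ joins heavy variables.

For each heavy $x\in X_i$, choose strings in $F_x$ by Claim B, and let $I_x$ be their set of bad coordinates. Fix a heavy $y\in X_j$, and consider the sets $\pi_{xy}(I_x)$ for the heavy $x\in X_i$ that share a constraint with y. Since W contains no edge, no $g\in F_y$ equals ∗ throughout any one of these sets. In particular, they are all nonempty.

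Choose a maximal pairwise disjoint family of these sets, with e members, say. Each has at most h elements, so

$$\varepsilon/2\ \le\ \mu(F_y)\ \le\ (1-\varepsilon^h)^{e},$$

and hence e ≤ h′. The union $I_y$ of the family has at most hh′ elements. By maximality, it meets every one of the sets $\pi_{xy}(I_x)$.

Label each heavy x and y independently and uniformly from $I_x$ and $I_y$, when these are nonempty, and label all other variables arbitrarily. Each constraint of $\Phi_{ij}$ between heavy variables is satisfied with probability at least 1/(h²h′). Some labeling therefore satisfies more than a σ fraction of $\Phi_{ij}$, so φ is satisfiable. This proves part 2.

Finally, since l and the label sets have constant size, the masses have a common denominator H of polynomial size. Replace each vertex of mass p by pH copies. Replace each edge by all sets that contain one copy of each of its vertices. Edges have constant size, so this takes polynomial time. Copies inherit their values of χ, which preserves part 1. A set containing an ε fraction of the copies represents original vertices of mass at least ε, which preserves part 2. □
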